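# Joint Adaptation of Scale and Covariance in the Metropolis Adjusted Langevin Algorithm: Three Critical Gains for High-Dimensional Gaussian Targets

Claude

*Autonomous unpublished manuscript*

**Abstract** The adaptive Langevin algorithm of Atchadé (2006) learns a covariance matrix and, with the same gains $\gamma_n$, tunes a scale to a prescribed acceptance rate. We analyze it, without drift truncation or covariance regularization, on Gaussian targets of dimension $d\to\infty$, with constant or slowly decreasing gains and over polynomially many iterations. The two adaptations interfere. Started at the ideal tuning with $\gamma_0^2d^3\log d\to0$, the scale comes to follow the root of an explicit equation. For $\gamma_n\gg d^{-5/3}$ this root has order $\gamma_nd^{3/2}$ instead of the classical $d^{-1/6}$. The acceptance rate is then on target, while the squared norm of the sample has the bias of the *unadjusted* algorithm. From the same start, we find the exact limiting total variation error for $\gamma_n$ of order $d^{-11/6}$. For gains of order $d^{-3/2}$ or larger, the algorithm makes errors of constant size from every initial state. With the scale frozen, the ideal start remains stable for constant gains almost up to $d^{-4/3}$.

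**Keywords** Adaptive Markov Chain Monte Carlo · Langevin algorithms · Optimal scaling · Stochastic approximation

**AMS Subject Classification** 65C05 · 65C40 · 60J22 · 62L20

## 1 Introduction

The Metropolis Adjusted Langevin Algorithm (MALA) requires a preconditioning matrix and a scale. Atchadé (2006) proposed to learn both during the run. The matrix follows the empirical covariance, as in Haario et al. (2001), and the scale is steered towards the acceptance rate 0.574 of Roberts and Rosenthal (1998). He proved convergence in fixed dimension, and found in a 20-dimensional Gaussian example that the adaptive sampler nearly matches the optimally tuned one. The value 0.574, however, comes from a limit $d\to\infty$ with the parameters held fixed. This paper asks whether the adaptive sampler still behaves like the optimally tuned one in that limit.

Earlier work treats either the adaptation or the dimension. The convergence theory of adaptive MCMC, including Andrieu and Moulines (2006) and Marshall and Roberts (2012), keeps $d$ fixed. Christensen et al. (2005) and Jourdain et al. (2014) study high-dimensional chains out of stationarity with a fixed preconditioner. Recent bounds on the cost of learning a preconditioner (Kook and Zhang, 2024; Hird et al., 2026; Hofgard and Lindsey, 2026) keep the kernel frozen while the samples for each estimate are collected. Titsias (2023) reports numerical examples in which covariance-adaptive MALA compares poorly with another adaptive scheme. We know of no high-dimensional limit theorem for the joint online recursion.

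We prove such theorems for Gaussian targets. They show that the covariance update inflates the acceptance rate, and that the scale update responds by selecting too large a step. There are three critical sizes for the gain.

- At $d^{-3/2}$ or above, no initialization keeps the estimates and the sample accurate (Theorem 2.2). For the ideal initialization this threshold is sharp up to a factor $\sqrt{\log d}$ (Theorem 2.1). The failure comes from combining the two updates: covariance adaptation alone, ideally initialized, tolerates constant gains almost up to $d^{-4/3}$ (Proposition 2.1).
- In the stable range and from the ideal initialization, acceptance-rate tuning recovers the classical scale if and only if $\gamma_nd^{5/3}\to0$ (Corollary 2.1).
- In the same setting, the total variation error has an explicit limit for gains of order $d^{-11/6}$ (Theorem 2.3).

We do not treat non-Gaussian targets, nor recovery from an arbitrary start once the gain is small.

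Section 2 states the results and Section 3 applies them to the usual gain sequences. Section 4 reduces the matrix-valued dynamics to a planar vector field. The main proofs are in Section 5 and the technical ones in Section 6.

## 2 Adaptive MALA on a Gaussian Target

### 2.1 The Algorithm

The algorithm is affine equivariant, so we take $\pi=\mathcal N(0,I_d)$. For any other nondegenerate Gaussian target, the results hold in standardized coordinates. Fix a target acceptance rate $\bar\tau\in(0,1)$ and a floor $0<\varepsilon_1\le1/d$.

**Algorithm 2.1** Start from $X_0,\mu_0\in\mathbb R^d$, a positive definite $\Lambda_0$, and $\sigma_0\ge\varepsilon_1$. At time $n$, put $h_n=\sigma_n^2/2$.

1. Draw $Z\sim\mathcal N(0,I)$ and propose $Y=(I-h_n\Lambda_n)X_n+\sigma_n\Lambda_n^{1/2}Z$.
2. Set $X_{n+1}=Y$ with probability $\alpha=\min(1,e^L)$, and $X_{n+1}=X_n$ otherwise, where
$$L=\tfrac{h_n}{4}\big(X_n^\top\Lambda_nX_n-Y^\top\Lambda_nY\big).\tag{2.1}$$
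3. With $V=X_{n+1}-\mu_n$, set
$$\mu_{n+1}=\mu_n+\gamma_nV,\qquad \Lambda_{n+1}=\Lambda_n+\gamma_n(VV^\top-\Lambda_n),$$
$$\sigma_{n+1}=\max\{\varepsilon_1,\ \sigma_n+\gamma_n(\alpha-\bar\tau)\}.$$

**Remark 2.1** Formula (2.1) is the logarithm of the Metropolis-Hastings ratio. The recursion is that of Atchadé (2006) with no multiple of the identity added to $\Lambda_n$, and without drift truncation or upper projections. For $\pi=\mathcal N(0,I)$ in the setting of Theorem 2.1, truncation and projection at level $3\sqrt d$ or more would never act, with probability tending to one.

Write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\mathbb E_n$ for expectation given the history up to time $n$. The current acceptance rate and the current error are
$$\tau_n=\mathbb E_n\alpha,\qquad \mathcal E_n=\|\Lambda_n-I\|+|\mu_n|+\big||X_n|^2/d-1\big|.$$

### 2.2 The Scale Equation

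Let $\zeta$ be standard normal, with density $\varphi$ and distribution function $\Phi$. For $s>0$, put $\alpha_s(w)=\min(1,e^{sw})$ and
$$a(R,s)=\mathbb E\,\alpha_s(R+\zeta)=\Phi(R)+e^{sR+s^2/2}\Phi(-R-s),$$
$$j(R,s)=\mathbb E[(R+\zeta)\alpha_s(R+\zeta)]=R\Phi(R)+(R+s)e^{sR+s^2/2}\Phi(-R-s).$$
Define $r(s)$ by $a(r(s),s)=\bar\tau$, and set
$$J(s)=j(r(s),s),\qquad B(s)=1+\frac2s\Big(r(s)-\frac{2J(s)}{\bar\tau}\Big).$$
The classical scale for the acceptance rate $\bar\tau$ is
$$\sigma_{opt}=\ell d^{-1/6},\qquad \ell=(4s_0)^{1/3},\qquad s_0=-2\Phi^{-1}(\bar\tau/2).$$
By Lemma 4.2, $J$ is strictly increasing, vanishes at $s_0$, and tends to $J_\infty=\bar\tau\Phi^{-1}(\bar\tau)+\varphi(\Phi^{-1}(\bar\tau))$. Therefore
$$\boxed{\,2\sigma\,J\big(\sigma^3\sqrt d/4\big)=\gamma\,d^{3/2}\,}\tag{2.2}$$
has a unique positive root $\sigma^*(\gamma)$, which exceeds $\sigma_{opt}$. Write $\sigma_n^*=\sigma^*(\gamma_n)$ and $s_n^*=(\sigma_n^*)^3\sqrt d/4$.

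**Remark 2.2** Informally, (2.2) is a balance for the quantity $X^\top\Lambda X$. Each covariance update raises it by about $\gamma|X|^4\approx\gamma d^2$. By (2.1), the proposals that lower it are always accepted. At acceptance rate $\bar\tau$, the moves lower it by about $2\sigma\sqrt d\,J$ per iteration. The two amounts must agree.

### 2.3 Main Results

The gains are deterministic and may depend on $d$. All limits are taken as $d\to\infty$, and $K$ is an arbitrary fixed positive number.

**Assumption A1** *$0<\gamma_n<1$ and $0\le\gamma_{n+1}^{-1}-\gamma_n^{-1}\le1$.*

**Assumption A2** *$X_0\sim\pi$, $\mu_0=0$, $\Lambda_0=I$ and $\sigma_0=\sigma_{opt}$.*

**Assumption A3** *$\gamma_0^2d^3\log d\to0$.*

**Theorem 2.1** *Assume (A1)–(A3). Then $\max_{n\le d^K}\mathcal E_n\to0$ in probability. Moreover, the maximum over $1/\gamma_0\le n\le d^K$ of*
$$|\tau_n-\bar\tau|+\Big|\frac{\sigma_n}{\sigma_n^*}-1\Big|+\Big|\frac{|X_n|^2/d-1}{(\sigma_n^*)^2/4}-B(s_n^*)\Big|$$
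*tends to zero in probability.*

*Proof:* See Section 5.1. ■

**Corollary 2.1** *Assume (A1)–(A3), and let $1/\gamma_0\le n=n(d)\le d^K$. Then $\sigma_n/\sigma_{opt}\to1$ in probability if and only if $\gamma_nd^{5/3}\to0$. If $\gamma_nd^{5/3}\to\infty$, then, in probability,*
$$\sigma_n\sim\frac{\gamma_nd^{3/2}}{2J_\infty},\qquad \frac{|X_n|^2}{d}-1\sim\frac{\sigma_n^2}4,\qquad\tau_n\to\bar\tau.$$

*Proof:* Equation (2.2) reads $2(4s_n^*)^{1/3}J(s_n^*)=\gamma_nd^{5/3}$, and $B(s)\to1$ as $s\to\infty$. ■

The unadjusted Langevin algorithm has stationary covariance $(1-\sigma^2/4)^{-1}I$. In the second regime of the corollary, the Metropolis step thus rejects the prescribed fraction of proposals and yet removes none of the leading-order bias in $|X|^2$. Nonadaptive MALA with $\Lambda=I$ and the same scale would have a stationary acceptance rate tending to zero.

The next theorem needs neither (A2) nor (A3).

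**Theorem 2.2** *For every $g>0$ there is $\varepsilon=\varepsilon(g,\bar\tau)>0$ with the following property. If (A1) holds and $\gamma_0\ge gd^{-3/2}$, then, uniformly over all initial states,*
$$\Pr\Big(\max_{n\le1/\gamma_0}\mathcal E_n\le\varepsilon\Big)\to0.$$

*Proof:* See Section 5.3. ■

**Proposition 2.1** *Assume (A2). Keep $\sigma_n\equiv\sigma_{opt}$ in Algorithm 2.1, and use a constant gain with $\gamma d^{4/3}\log^2d\to0$. Then $\max_{n\le d^K}\mathcal E_n\to0$ in probability.*

*Proof:* See Section 5.2. ■

Hence, for $d^{-3/2}\le\gamma\ll d^{-4/3}/\log^2d$, turning on acceptance-rate tuning destabilizes a sampler that is otherwise stable.

Finally, define
$$v_0=\mathbb E\big[(\zeta-s_0/2)^2\mid\zeta>s_0/2\big],\qquad \beta=\frac{1/v_0-2}{\sqrt2\,\bar\tau\ell^2}.$$

**Theorem 2.3** *Assume (A1)–(A3). Let $1/\gamma_0\le n=n(d)\le d^K$ and $\gamma_nd^{11/6}\to g\in[0,\infty)$. Then*
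$$\sup_{C\text{ Borel}}|\Pr(X_n\in C)-\pi(C)|\longrightarrow2\Phi(|\beta|g/2)-1.$$

*Proof:* See Section 5.4. ■

## 3 Examples

For $\bar\tau=0.574$ we have $\ell\approx1.65$, $J_\infty\approx0.499$ and $\beta\approx-0.207$. The inflated scale in Corollary 2.1 is then almost exactly $\gamma_nd^{3/2}$.

Atchadé (2006) recommends $\gamma_n=c/n$. Take $c\ge1$. By the Markov property, Theorem 2.2 can be applied from any time $n>c$ with $n=O(d^{3/2})$. Whatever happened earlier, an error of constant size occurs between times $n$ and $2n$ with probability tending to one. For $\gamma_n=n^{-\lambda}$ with $0<\lambda\le1$, this persists up to times of order $d^{3/(2\lambda)}$.

Now take the ideal start and $\gamma_n=c/(n+n_*)$, where $d^{3/2}\sqrt{\log d}\ll n_*\ll d^{5/3}$. The scale leaves $\sigma_{opt}$ and returns only when $n\gg d^{5/3}$. At time $n=td^{11/6}$, the total variation error tends to $2\Phi(|\beta|c/(2t))-1$. For large $t$ this has the $1/n$ decay that Atchadé conjectured in fixed dimension, with a coefficient of order $d^{11/6}$.

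## 4 A Reduced Description of the Adaptive Chain

We often omit the time index. A prime denotes the next time, $\Delta$ an increment, and $A$ the acceptance indicator. Constants $c,C$ may depend on $\bar\tau$. The notations $O_\psi(b)$ and $o_\psi(b)$ denote random variables whose conditional subexponential norm is $O(b)$ and $o(b)$. "With high probability" means with probability tending to one.

We set $\alpha=0$ whenever $|Z|^2>4d$. Over polynomially many steps, this changes the process only with exponentially small probability. Its effect on the conditional moments below is also exponentially small, and is absorbed in the error terms.

Put $H=\Lambda-I$ and $S=(I-h\Lambda/2)^{-1}$. The matrix $S$ is the stationary covariance of the proposal. Define
$$\xi_k=X^\top H^kX-\operatorname{tr}(H^kS),\qquad N=\sum_{k\ge2}4^k|\xi_k|,$$
$$D=X^\top\Lambda^2(I-h\Lambda/2)X-\operatorname{tr}\Lambda^2=\xi_0+2\xi_1+\xi_2-\tfrac h2(\xi_0+3\xi_1+3\xi_2+\xi_3),$$
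$$F=\frac{2\sqrt d}\sigma,\quad P=\gamma d^2,\quad s=\frac{\sigma^3\sqrt d}4,\quad p=\frac P{2hF}=\frac{\gamma d^{3/2}}{2\sigma},\quad z=\frac{\xi_0}F,\quad R=\frac DF.$$
The centered part of $Y^\top H^kY$ is
$$\eta_k=2\sigma X^\top H^k(I-h\Lambda)\Lambda^{1/2}Z+\sigma^2\big(Z^\top H^k\Lambda Z-\operatorname{tr}H^k\Lambda\big).$$
For every $h>0$, expanding (2.1) gives
$$L=\frac h4(2hD-\eta_0-\eta_1)=s\Big(R-\frac{\eta_0+\eta_1}{2hF}\Big).\tag{4.1}$$
From now on $\zeta=-X^\top Z/|X|$, and
$$\vartheta=\sqrt h+\gamma d+d^{-1/2}+\big||X|^2/d-1\big|+(|HX|+|\mu|)/\sqrt d.$$

**Lemma 4.1** *If $\|H\|\le1/16$ and $\vartheta$ is below a small absolute constant, then*
$$\Delta\xi_k=A\{-(2h-h^2)\xi_k-2h(1-h)\xi_{k+1}+h^2\xi_{k+2}+\eta_k\}+P\mathbf 1_{k=1}+\rho_k.\tag{4.2}$$
*The expression in braces equals $Y^\top H^kY-X^\top H^kX$, and*
$$\eta_0=-2hF\zeta+O_\psi(\vartheta hF),\quad\sum_{k\ge1}4^k|\eta_k|=O_\psi(\sqrt h|HX|+h\|H\|_F),\quad\sum_{k\ge0}4^k|\rho_k|\le C\vartheta P.\tag{4.3}$$
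*Consequently, up to errors $O(hA(N+h|\xi_0|+h|D|))+O_\psi(\vartheta(P+hF))$,*
$$\Delta\xi_0=-hA(\xi_0+D+2F\zeta),\qquad\Delta D=hA(\xi_0-3D-2F\zeta)+2P.\tag{4.4}$$
*Up to errors $O_\psi(\vartheta(P+hF))$,*
$$\Delta N\le-hAN,\qquad|\Delta N|\le ChN.\tag{4.5}$$

The ratio $j/a$ is the mean of the probability density proportional to $\varphi(w-R)\alpha_s(w)$. Let $v(R,s)=\partial_R(j/a)$ be its variance.

**Lemma 4.2**

(i) *The function $a$ increases strictly in $R$ and decreases in $s$. Also $0<v\le1$, $|\partial_Rj|\le1$, $|\partial_R^2j|\le1$ and $R\le j\le\mathbb E(R+\zeta)^+$.*

(ii) *At $R=-s/2$ we have $j=0$ and $a=2\Phi(-s/2)$, and $v(-s_0/2,s_0)=v_0$. The function $j(\cdot,s)$ is negative before $-s/2$ and strictly increasing after it.*

(iii) *$J$ is strictly increasing, $J(s_0)=0$ and $J(\infty)=J_\infty$. The root $\sigma^*(\gamma)$ is increasing in $\gamma$, the ratio $\sigma^*(\gamma)/\gamma$ is decreasing, and $\sigma^*(\gamma)\asymp\max(d^{-1/6},\gamma d^{3/2})$.*

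Taking expectations in (4.4) leads to the vector field
$$f(z,R)=\Big(-j+a\,\frac{R-z}2,\ \ -j-a\,\frac{R-z}2+2p\Big),$$
where $a$ and $j$ are evaluated at $(R,s)$. Its unique zero $(\bar z,\bar R)$ is given by
$$j(\bar R,s)=p,\qquad\bar z=\bar R-2p/\bar a,\qquad\text{where }\bar a=a(\bar R,s).$$
Equation (2.2) says exactly that $\bar a=\bar\tau$.

**Lemma 4.3** *The following hold uniformly in $d$, $\gamma>0$ and $\sigma_{opt}/3\le\sigma\le3\sigma^*(\gamma)$.*

(i) *$|\bar R-p|\le C$ and $|\bar z|\le C(1+p)$. The derivatives of $\bar z$ and $\bar R$ with respect to $\log\sigma$ and $\log\gamma$ are $O(1+p)$.*

(ii) *For each $C_0$ there is $c>0$ such that $x=(z-\bar z,R-\bar R)$ satisfies $x\cdot f(z,R)\le-c|x|^2$ whenever $|x|\le C_0(1+p)$.*

(iii) *For each $\delta>0$ there is $c_\delta>0$ such that $\bar a\ge\bar\tau+c_\delta$ if $\sigma\le e^{-\delta}\sigma^*$, and $\bar a\le\bar\tau-c_\delta$ if $\sigma\ge e^\delta\sigma^*$.*

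The last tool is a version of the drift bound of Hajek (1982).

**Lemma 4.4** *Let $W$ be adapted, let $T\le d^K+1$ be a stopping time, and fix $c,\delta>0$. For $n<T$, suppose that $\Delta W_n=O_\psi(b_n)$, where $b_n>0$ is adapted and uniformly $o(1/\log d)$. Suppose also that $\mathbb E_n\Delta W_n\le-cb_n$ whenever $n<T$ and $W_n>\delta$. Then, with high probability,*
$$W_n\le\max\Big\{\delta,\ W_0-\frac c2\sum_{m<n}b_m\Big\}+\delta\qquad\text{for all }n\le T.$$

These four lemmas are proved in Section 6.

## 5 Proofs of the Main Results

### 5.1 Proof of Theorem 2.1

Fix a small $\varepsilon\in(0,1/16)$ and put
$$e=\frac{(z-\bar z,R-\bar R)}{1+p},\qquad\nu=\frac N{F(1+p)},\qquad M=\frac H{4\varepsilon},\qquad Q=\sum_{k\ge0}M^kXX^\top M^k.$$
For a sequence $(W_m)$, write
$$\langle W\rangle_n=\sum_{m<n}\omega_{m,n}W_m,\qquad\omega_{m,n}=\gamma_m\prod_{m<l<n}(1-\gamma_l).$$
The weights sum to at most one.

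At time zero $N=0$, and $\xi_0,D=O(F)$ with high probability. So $|e_0|\le K_0$ with high probability, for a constant $K_0\ge1$. Let $T$ be the minimum of $\lfloor d^K\rfloor+1$ and the first time at which one of the following fails:
$$\tfrac12\sigma_{opt}\le\sigma\le2\sigma^*,\quad|e|\le2K_0,\quad\nu\le1,\quad\|H\|\le\varepsilon,\quad|\mu|\le1,\quad\|\langle Q\rangle\|\le\log d.\tag{5.1}$$
We estimate the transitions out of times $n<T$, and show that (5.1) still holds at $T$.

Whenever a bound has been proved with high probability, we also stop at its first failure. This alters $T$ with probability $o(1)$ and lets us use the bound in later conditional expectations. All terms $o(1)$ are uniform in time and may depend on $\varepsilon$.

Before $T$, (A3) gives
$$cd^{-1/3}\le h=o(1/\log d),\qquad\gamma d/\sigma^3=o(1),\qquad|\xi_0|+|\xi_1|+|D|+N\le CF(1+p)=o(d).$$
In particular, $|X|^2=d(1+o(1))$.

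**Step 1: the Frobenius norm.** Let $t=\|H\|_F^2$. Then
$$t'=(1-\gamma)^2t+2\gamma(1-\gamma)(V^\top HV-\operatorname{tr}H)+\gamma^2\|VV^\top-I\|_F^2.$$
Here $V^\top HV-\operatorname{tr}H=\xi_1'+\operatorname{tr}H(S-I)+O(P+\sqrt d)$, and $|\operatorname{tr}H(S-I)|\le Ch\sqrt{dt}$. Hence
$$t'\le(1-\tfrac32\gamma)t+C\gamma\big(|\xi_1'|+h^2d+P+\sqrt d\big).\tag{5.2}$$
Thus $t=o(d)$ before $T$. Since
$$|HX|^2=\xi_2+\operatorname{tr}H^2S\le N+2t,\tag{5.3}$$
we obtain $\vartheta=o(1)$.

**Step 2: the fast variables.** By (4.1) and (4.3), $L=s(R+\zeta+o_\psi(1))$. As $\alpha_s$ is monotone with values in $[0,1]$,
$$\mathbb E[\alpha_s(R+\zeta+\delta)-\alpha_s(R+\zeta-\delta)]\le2\delta\varphi(0)$$
for all $R$ and $s$. Therefore $\mathbb E_n|\alpha-\alpha_s(R+\zeta)|=o(1)$, and
$$\tau_n=a(R,s)+o(1),\qquad\mathbb E_n[A\zeta]=j(R,s)-Ra(R,s)+o(1).\tag{5.4}$$

The changes in $F,p,\bar z,\bar R$ contribute $O(\gamma/\sigma)=o(h)$ to $\Delta e$ and $\Delta\nu$, by Lemma 4.3(i). So (4.4) and (4.5) give
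$$\mathbb E_n\Delta e=\frac{2hf(z,R)}{1+p}+O(h\tau_n\nu)+o(h),\qquad\mathbb E_n\Delta\nu\le-h\tau_n\nu+o(h),$$
and both increments are $O_\psi(h)$. Let $W=\sqrt{1+|e|^2}-1+K_1\nu$, with $K_1$ a large constant. By Lemma 4.3(ii),
$$\mathbb E_n\Delta W\le-ch|e|^2-h\tau_n\nu+o(h).$$
If $|e|\le1/2$, then $R\ge-C$ and so $\tau_n\ge c$. If $|e|>1/2$, then $W\le C|e|^2$. In both cases $\mathbb E_n\Delta W\le-chW+o(h)$.

Apply Lemma 4.4 with arbitrarily small $\delta$. For $K_1$ large, the bounds on $e$ and $\nu$ in (5.1) hold at $T$. Moreover,
$$|e_n|+\nu_n=o(1)\qquad\text{for }n_0\le n\le T,\qquad n_0=\lceil d^{1/3}\log d\rceil.\tag{5.5}$$
For $n_0\le n<T$, it follows that $\tau_n=\bar a+o(1)\ge c$. Indeed, $R-\bar R\to0$ when $p$ stays bounded, and both acceptance rates tend to one when $p\to\infty$.

**Step 3: the scale.** Up to time $n_0$, the scale moves by at most $\gamma_0n_0=o(\sigma_{opt})$. Lemma 4.2(iii) and (A1) give $1\le\sigma_n^*/\sigma_{n+1}^*\le1+\gamma_n$. Since $\sigma_0^*\to0$,
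$$\Delta(\sigma/\sigma^*)=(\gamma/\sigma^*)(\alpha-\bar\tau+o(1)).$$
Starting at $n_0$, apply Lemma 4.4 to $\pm(\sigma/\sigma^*-1)$ with $b=\gamma/\sigma^*$, and to $1-\sigma/\sigma_{opt}$ with $b=\gamma/\sigma_{opt}$. Lemma 4.3(iii) supplies the drift conditions. We obtain
$$(1-o(1))\sigma_{opt}\le\sigma_n\le(1+o(1))\sigma_n^*,\qquad n\le T.$$
Put $n_1=n_0+\lceil\sqrt{\sigma_0^*}/\gamma_0\rceil$. Then $\gamma_0n_1\to0$, while $\sum_{n_0\le m<n_1}\gamma_m/\sigma_m^*\to\infty$. The same applications of the lemma therefore give
$$\sigma_n=(1+o(1))\sigma_n^*,\qquad p_n=O(1),\qquad\tau_n=\bar\tau+o(1)\qquad(n_1\le n<T).\tag{5.6}$$

**Step 4: matrix drift estimates.** We use approximate solutions of the Poisson equation, in the spirit of Benveniste et al. (1990). Fix a unit vector $u$, and put $x_k=u^\top M^kX$ and $q=1+u^\top Qu=1+\sum_kx_k^2$. Then
$$\Delta x_k=A\{-h(x_k+4\varepsilon x_{k+1})+\sigma g_k\}+y_k,\qquad g_k=u^\top M^k\Lambda^{1/2}Z,$$
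$$y_k=\frac\gamma{4\varepsilon}\sum_{i<k}u^\top M^i(VV^\top-\Lambda)(M')^{k-1-i}X'.$$
We have $\|M\|,\|M'\|\le1/2$ and $\mathbb E_n\sum_i(u^\top M^iV)^2\le Cq$. Young's convolution inequality gives
$$\mathbb E_n\sum_ky_k^2\le C_\varepsilon(\gamma d)^2q=o(h^2)q.$$
Put $\theta=e^L\mathbf 1_{L<0}\in[0,1]$. Gaussian integration by parts in (2.1) gives
$$\mathbb E_n[Ag_k]=-\tfrac{h\sigma}2\mathbb E_n[\theta\,u^\top M^k\Lambda^2Y],$$
$$\mathbb E_n[Ag_kg_l]=\tau_nu^\top M^{k+l}\Lambda u-\tfrac{h\sigma}2\mathbb E_n[\theta g_l\,u^\top M^k\Lambda^2Y].$$
Also $\mathbb E_n\sum_k(u^\top M^k\Lambda^2Y)^2\le Cq$ and $\mathbb E_n\sum_kg_k^2\le C$. Hence
$$\mathbb E_n\Delta x_k=-h\tau_n(x_k+4\varepsilon x_{k+1})+o(h)\sqrt q,\qquad\mathbb E_n[\Delta x_k\Delta x_l]=2h\tau_nu^\top M^{k+l}\Lambda u+o(h)q.$$
The first error bound holds in $\ell^2$, and the second also holds after summation over $k=l$.

Let $G=XX^\top-(HXX^\top+XX^\top H)/2$, so that $u^\top Gu=x_0^2-4\varepsilon x_0x_1$. The terms of first order in $\varepsilon$ cancel in its drift:
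$$\mathbb E_n\Delta(u^\top Gu)=-2h\tau_n(x_0^2-1)+h\tau_n\{16\varepsilon^2(x_1^2+x_0x_2)-2u^\top H^2u\}+o(h)q.$$
Uniformly in $u$, and with $C$ independent of $\varepsilon$, we conclude that
$$\begin{aligned}
u^\top(h^{-1}\mathbb E_n\Delta Q)u&\le-\tau_nu^\top Qu+C+o(1)q,\\
|u^\top\{h^{-1}\mathbb E_n\Delta G+2\tau_n(XX^\top-I)\}u|&\le(C\varepsilon^2+o(1))q,\\
|u^\top\{h^{-1}\mathbb E_n\Delta X+\tau_nX\}|&\le(C\varepsilon+o(1))q.
\end{aligned}\tag{5.7}$$

**Step 5: averaging.** We claim that, for each $W\in\{Q,G,X\}$,
$$\max_{n\le T}\Big\|\sum_{m<n}\omega_{m,n}h_m^{-1}\mathbb E_m\Delta W_m\Big\|\to0\quad\text{in probability}.\tag{5.8}$$
First, $\|W\|\le Cd$, and consecutive coefficients $\omega_{m,n}/h_m$ have ratio $1+O(\gamma_m/\sigma_m)$. Summation by parts gives $\|\langle h^{-1}\Delta W\rangle_n\|=O(\gamma_0d^{3/2})=o(1)$.

It remains to bound the martingale part. We have $|\Delta(M^kX)|\le C_\varepsilon(k+1)2^{-k}\sqrt{hd}$. For $W=Q$ or $G$, the product rule then gives
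$$\|\Delta W\|\le C_\varepsilon\sqrt h\,d,\qquad\mathbb E_n|(\Delta W)u|^2\le C_\varepsilon\mathbb E_n\sum_k\{hd\,(x_k')^2+d(\Delta x_k)^2\}\le C_\varepsilon hd\,q.$$
For fixed $n$, the martingale $\sum_{m<n\wedge T}\omega_{m,n}h_m^{-1}(\Delta W_m-\mathbb E_m\Delta W_m)$ therefore has increments of norm at most $b=C_\varepsilon\gamma_0d^{7/6}$. By (5.1), its predictable quadratic variation has norm at most $\mathsf v=C_\varepsilon\gamma_0d^{4/3}\log d$.

The matrix Freedman inequality (Tropp, 2011) bounds the probability that such a martingale has norm at least $\delta$ by $2d\exp\{-\delta^2/(2\mathsf v+2b\delta/3)\}$. This is smaller than any power of $d$, so a union bound over $n$ proves (5.8). For $W=X$, use the symmetric dilation in dimension $d+1$ and $|\Delta X|\le C\sqrt{hd}$.

Now average the first line of (5.7). Times before $n_0$ contribute $O(\gamma_0n_0d)=o(1)$ to $\langle Q\rangle$, and afterwards $\tau_m\ge c$. Thus
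$$\|\langle Q\rangle_n\|\le C\langle1\rangle_n+o(1),\qquad n\le T.$$
In particular, this norm is $o(1)$ for $n\le n_1$. With (5.6), it follows that $\|\langle|\tau-\bar\tau|(I+Q)\rangle_n\|=o(1)$. The other two lines of (5.7) give
$$\|\langle XX^\top-I\rangle_n\|\le C\varepsilon^2+o(1),\qquad|\langle X\rangle_n|\le C\varepsilon+o(1).$$
The recursions of the algorithm give the exact identities
$$\mu_n=\langle X'\rangle_n,\qquad H_n+\mu_n\mu_n^\top=\langle X'X'^\top-I+\gamma VV^\top\rangle_n.$$
Replacing $X'$ by $X$ costs $O(\gamma_0d)$, by summation by parts. Therefore
$$|\mu_n|\le C\varepsilon+o(1),\qquad\|H_n\|\le C\varepsilon^2+o(1),\qquad n\le T,$$
with $C$ independent of $\varepsilon$. For small $\varepsilon$, all of (5.1) holds at $T$, so $T>d^K$ with high probability. Since $\varepsilon$ is arbitrary, $\max_{n\le d^K}\mathcal E_n\to0$.

The assertions on $\tau_n$ and $\sigma_n$ follow from (5.6), because $n_1\le1/\gamma_0$. Finally,
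$$|X|^2=\operatorname{tr}S+Fz,\qquad\operatorname{tr}S=d+\frac{\sigma^2d}4(1+o(1)),\qquad F=\frac{\sigma^2d}4\cdot\frac2s.$$
By (5.5), (5.6) and Lemma 4.3(i), $z=r(s^*)-2J(s^*)/\bar\tau+o(1)$. This gives the assertion on $|X_n|^2$. ■

### 5.2 Proof of Proposition 2.1

We repeat Section 5.1 with $\sigma$ and $\gamma$ constant. Lemma 4.3 applies because $\sigma_{opt}\le\sigma^*(\gamma)$. We still have $F(1+p)=O(d^{2/3}+\gamma d^{7/3})=o(d)$ and $\gamma d=o(h)$. Steps 1, 2 and 4 are therefore unchanged, except that $F,p,\bar z,\bar R$ no longer move. Step 3 is omitted.

In Step 5, take $n_1=n_0$ and replace $\bar\tau$ by the constant $\bar a\ge\bar\tau$. Consecutive coefficients now have ratio $1+O(\gamma)$, so summation by parts costs only $O(\gamma d^{4/3})$. The remaining requirements are $\gamma n_0d\to0$ and $(b+\mathsf v)\log d\to0$. Both follow from $\gamma d^{4/3}\log^2d\to0$. ■

### 5.3 Proof of Theorem 2.2

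We show that accuracy forces the scale to be small, and also forces it to increase.

Let $\bar n=\lfloor1/\gamma_0\rfloor$, so that $\gamma_0/2\le\gamma_n\le\gamma_0$ for $n\le\bar n$. If $\mathcal E_0,\mathcal E_1\le\varepsilon$, the covariance update forces $\gamma_0\le C\varepsilon/d$. We may therefore assume this bound.

**Step 1: the scale must be small.** Suppose that $\mathcal E_n\le\varepsilon$ and $\sigma_n\ge\hat\sigma:=C_1\sqrt\varepsilon$, with $C_1$ a large constant. Then
$$D\le C\varepsilon d-hd/3\le-hd/4,\qquad\eta_0+\eta_1=O_\psi((1+h)\sqrt{hd}).$$
By (4.1), $\tau_n\le Ce^{-c_\varepsilon\sqrt d}$. With high probability, no proposal is accepted at any such time $n\le\bar n$.

On this event, suppose that $\max_{n\le\bar n}\mathcal E_n\le\varepsilon$ and that $\sigma_n>2\hat\sigma$ for some $n\le\bar n/2$. Then $X$ stays fixed for the next $\lfloor\hat\sigma/\gamma_0\rfloor$ steps. For $u=X/|X|$, the quantity $u^\top\Lambda u$ increases during these steps by at least $c\hat\sigma d$, a contradiction.

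Let $T$ be the first time that $\mathcal E_n>\varepsilon$ or $\sigma_n>2\hat\sigma$. It now suffices to prove that $\Pr(T>\bar n/2)\to0$.

**Step 2: a bound on rejections.** Before $T$, Lemma 4.1 applies with $\vartheta\le C\sqrt\varepsilon$, and $hF/P\le C\sqrt\varepsilon/g$. Let $\kappa$ denote bounds of the form $C_g\sqrt\varepsilon+o(1)$. Put
$$u_1=\xi_0+\frac P{2h},\qquad u_2=D-\frac P{2h},\qquad U=2|u_1|+|u_2|+K_2N.$$
Suppose first that $\sigma\ge d^{-1/4}/2$. Then $P/(2h)$ changes in one step by $O(P\gamma/\sigma^3)=o(P)$.

On acceptance, the linear part of (4.4) is
$$(u_1,u_2)\mapsto\big((1-h)u_1-hu_2,\ hu_1+(1-3h)u_2\big).$$
It decreases $2|u_1|+|u_2|$ by at least $h(|u_1|+|u_2|)$. The errors are $O(hN+h^2|u_1|+h^2|u_2|)+O_\psi(\kappa P)$. Choose $K_2$ large and then $\varepsilon$ small. By (4.5), $\Delta U\le O_\psi(\kappa P)$.

On rejection, $u_2$ increases by $2P$, $u_1$ is unchanged and $N$ does not increase, all up to $O_\psi(\kappa P)$. If $u_2\le-2P$, then $U$ decreases by $2P$, up to this error. If $u_2>-2P$, then $U$ may increase by $2P$. In that case, however, $2hD\ge P/2$, so (4.1) gives $1-\tau_n\le\kappa$. In both cases,
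$$\mathbb E_n\Delta U\le-2P(1-\tau_n)+\kappa P.\tag{5.9}$$

For $\sigma\le2d^{-1/4}$, (4.1) and $|D|\le C\varepsilon d$ give directly
$$1-\tau_n\le\mathbb E_n|L|+o(1)\le\kappa.\tag{5.10}$$

**Step 3: the scale must increase.** Set
$$\Psi=\sigma-\chi(\sigma)U/d^2,\qquad\chi(\sigma)=\min\{1,(d^{1/4}\sigma-1)^+\}.$$
When $\sigma\ge d^{-1/4}/2$, we have $U,U'\le C(d+P\sqrt d)\le Cd^{3/2}$. So $\Psi=\sigma+o(1)$, and the change in $\chi$ contributes only $o(\gamma)$ to $\Delta\Psi$. Also $\mathbb E_n\Delta\sigma\ge\gamma(\tau_n-\bar\tau)$. Since $P/d^2=\gamma$, (5.9) and (5.10) yield
$$\mathbb E_n\Delta\Psi\ge\gamma(1-\bar\tau-\kappa)\ge\gamma(1-\bar\tau)/2,\qquad n<T.$$
The variables $\xi_0,D,N$ are $O(d)$ before and after such a step, so $|\Delta\Psi|\le C/d$. The martingale part of $\Psi$, stopped at $T\wedge\bar n$, thus has variance $O(\bar n/d^2)=o(1)$.

On $\{T>\bar n/2\}$, outside an event of probability $o(1)$, we obtain $\sigma_{\lfloor\bar n/2\rfloor}\ge(1-\bar\tau)/10$. For small $\varepsilon$ this exceeds $2\hat\sigma$, contradicting the definition of $T$. All estimates are uniform in the initial state. ■

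### 5.4 Proof of Theorem 2.3

We use the stopping convention of Section 5.1. Moments at time $m$ are taken on $\{m<T\}$. Put $\Xi=(|X|^2-d)/\sqrt{2d}$, $h_o=\sigma_{opt}^2/2$ and $k=\lceil d^{1/3}\log^2d\rceil$. On the window $[n-3k,n]$, (5.5) and (5.6) give
$$h\sim h_o,\quad F\asymp hd,\quad P=O(h\sqrt d),\quad\tau\to\bar\tau,\quad R+s/2\to0,\quad|\xi_1|+N=o(F).$$

**Step 1: sharper estimates.** Divide (5.2) by $\gamma'$ and use $1/\gamma'\le(1+\gamma)/\gamma$. Since $t_{n_0}=o(1)$, for $m$ in the window we get
$$t_m\le o(1)+C\max_{n_0\le l<m}\frac{\gamma_m}{\gamma_l}\big(|\xi_{1,l+1}|+h_l^2d+P_l+\sqrt d\big).$$
By (5.5), $|\xi_{1,l+1}|\le C\gamma_ld^{7/3}+o(d^{2/3})$. By Lemma 4.2(iii), $h_l^2d\le C(d^{1/3}+\gamma_l^4d^7)$. As $\gamma_m\gamma_0^3d^7=o(d^{2/3})$, this proves $t_m=o(hd)$. By (5.3), also $|HX|^2=o(hd)$. Both sums in (4.3) are therefore $o_\psi(h\sqrt d)$.

It follows that $N'\le(1-hA)N+o_\psi(h\sqrt d)$, and hence $\|N\|_{L^2}=o(\sqrt d)$ on $[n-2k,n]$.

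Put $\hat\xi=\gamma_nd^2/(2h_o\bar\tau)=O(\sqrt d)$. The variable $P-(2h-h^2)A\hat\xi$ is $O(h\sqrt d)$ and has conditional mean $o(h\sqrt d)$. By (4.2),
$$\mathbb E_m(\xi_1'-\hat\xi)^2\le(1-ch)(\xi_1-\hat\xi)^2+ChN^2+o(hd).$$
Thus $\|\xi_1-\hat\xi\|_{L^2}=o(\sqrt d)$ on $[n-k,n]$.

**Step 2: a central limit theorem.** Let $w=L/s$. By (2.1) and Lemma 4.1,
$$|Y|^2-|X|^2=-2hFw+2h\xi_1+O(hN)+o_\psi(h\sqrt d).\tag{5.11}$$
Let $Z^\perp$ be the component of $Z$ orthogonal to $X$. Since $|X|^2/d=1+O(h)$, (4.1) and Step 1 give
$$w=R+\zeta-\frac\sigma{2\sqrt d}\big(|Z^\perp|^2-d+1\big)+o_\psi(\sqrt h).\tag{5.12}$$
The third term is centered, independent of $\zeta$, and has variance $O(h)$. The function $w\alpha_s(w)$ is 1-Lipschitz, so Lemma 4.2 gives
$$\mathbb E_m[Aw]=j(R,s)+o(\sqrt h)=(\bar\tau v_0+o(1))(R+s/2)+o(\sqrt h).$$
Also $\mathbb E_m[Aw^2]=\bar\tau v_0+o(1)$. From $sF=hd$ and $\operatorname{tr}S=d+hd/2+o(\sqrt d)$, we get
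$$F(R+s/2)=\sqrt{2d}\,\Xi+2\xi_1+O(N)+o(\sqrt d).\tag{5.13}$$

Put $\lambda=2h_o\bar\tau v_0$, and note that $(1/v_0-2)\hat\xi/\sqrt{2d}\to\beta g$. On $[n-k,n]$, these estimates combine to give
$$\Delta\Xi_m=-\lambda(\Xi_m-\beta g)+\mathsf M_{m+1}+h_o\{o(1)|\Xi_m|+o_{L^2}(1)\}.$$
Here $\mathsf M_{m+1}=O_\psi(\sqrt h)$ is a martingale difference with conditional variance $2\lambda(1+o(1))$. Squaring shows that $\Xi$ is bounded in $L^2$ on $[n-k/2,n]$. Solving the linear recursion on that interval and applying the martingale central limit theorem yields
$$\Xi_n\Rightarrow\mathcal N(\beta g,1).\tag{5.14}$$

**Step 3: convergence in total variation.** Fix $\delta\in(0,1)$ and consider the last $k'=\lfloor\delta d^{1/3}\rfloor$ steps. We freeze $h,s,F$ at their values at the start of this interval. Their relative variation on it is $o(h)$. With $y=(|X|^2-|Y|^2)/(2hF)$, we have $\Delta\Xi=-2\sqrt h\,Ay$.

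Let $\Theta=1+|\Xi|+(|\xi_1|+N)/\sqrt d$, which is bounded in $L^2$. By (5.11)–(5.13), both $y-w$ and $y-(\zeta-s/2)$ have conditional $L^2$ norm $O(\sqrt h\,\Theta)$.

Given $Z^\perp$, we can write $y=b_0+b_1\zeta+b_2\zeta^2$ with $b_2=O(\sqrt{h/d})=o(h)$. By orthogonality of Hermite polynomials, $b_0+s/2$ and $b_1-1$ have conditional $L^2$ norm $O(\sqrt h\,\Theta)$. When $|b_1-1|\le1/2$, a change of variables shows that deleting $b_2\zeta^2$ costs $O(|b_2|)$ in total variation. Comparing the remaining normal laws, we find that the conditional law of $y$ is within squared Hellinger distance $Ch\Theta^2$ of $\mathcal N(-s/2,1)$.

Let $\Omega$ be the law obtained by drawing $y$ from $\mathcal N(-s/2,1)$, keeping it with probability $\alpha_s(y)$, and replacing it by zero otherwise. The function $\sqrt{\alpha_s}$ is $(s/2)$-Lipschitz, and the atom of $\Omega$ at zero is bounded below. Using the bound on $y-w$, the conditional law of $Ay$ is therefore within squared Hellinger distance $Ch\Theta^2$ of $\Omega$.

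The total variation distance between the laws of two sequences is at most a constant times the square root of the expected sum of their conditional squared Hellinger distances (Jacod and Shiryaev, 2003, Section V.4). At a cost $C\sqrt\delta+o(1)$, we may thus replace the last $k'$ variables $Ay$ by conditionally independent variables of law $\Omega$.

The law $\Omega$ dominates a fixed multiple of a fixed density with finite Fisher information. With high probability, at least $ck'$ summands come from this component, and their sum has Fisher information $O(1/k')$. Therefore, uniformly in $x$,
$$d_{TV}(\Xi_n,\Xi_n+x)\le C\sqrt\delta+C|x|/\sqrt\delta+o(1).$$
For an independent standard normal $\zeta'$, this gives $d_{TV}(\Xi_n,\Xi_n+\delta\zeta')\le C\sqrt\delta+o(1)$. By (5.14) and Scheffé's lemma, $\Xi_n+\delta\zeta'$ converges in total variation to $\mathcal N(\beta g,1+\delta^2)$. Letting $\delta\to0$ upgrades (5.14) to total variation.

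Under $\pi$, $\Xi$ converges to $\mathcal N(0,1)$ in total variation. By (A2), the law of $X_n$ is rotation invariant, so its distance from $\pi$ equals the distance between the laws of the squared norms. That distance tends to $d_{TV}(\mathcal N(\beta g,1),\mathcal N(0,1))=2\Phi(|\beta|g/2)-1$. ■

## 6 Proofs of the Technical Results

### 6.1 Proof of Lemma 4.1

The expression in braces in (4.2) follows from
$$S=(I-h\Lambda)^2S+2h\Lambda,\qquad(I-h\Lambda)^2=(1-h)^2I-2h(1-h)H+h^2H^2.$$
For a vector $x$ and a symmetric matrix $E$, we have $x^\top Z=O_\psi(|x|)$ and $Z^\top EZ-\operatorname{tr}E=O_\psi(\|E\|_F)$. Moreover, $|(I-h\Lambda)\Lambda^{1/2}X-X|\le C(h|X|+|HX|)$ and $hF=\sigma\sqrt d$. This proves the bounds on $\eta_k$.

The remaining terms in (4.2) come from updating $\Lambda$ and $h$ at fixed $X'$. Since $|X'-X|\le C\sqrt{hd}$, we have $X'^\top V=d(1+O(\vartheta))$. The trace norms of $H'-H$ and $S'-S$ are $O(\gamma d)$. Consequently $\|H'\|\le1/8$ and $|HX'|+|H'X'|\le C\vartheta\sqrt d$.

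For $k=1$,
$$X'^\top(H'-H)X'=\gamma(X'^\top V)^2-\gamma X'^\top\Lambda X'=P(1+O(\vartheta)).$$
For $k\ge2$, use $(H')^k-H^k=\sum_{i<k}H^i(H'-H)(H')^{k-1-i}$. Each resulting quadratic form contains a factor $HX'$ or $H'X'$, so their sum is $O(k8^{-k}\vartheta P)$. The trace term changes by $O((k+1)8^{-k}\gamma d)$. This proves the bound on $\rho_k$.

To obtain (4.4), substitute $\xi_1=(D-\xi_0)/2+O(N+h|\xi_0|+h|D|)$ into (4.2). The change in the coefficient $h$ in $D$ contributes $O(\gamma d)$. For (4.5), sum (4.2) over $k\ge2$ with weights $4^k$, and use
$$(1-h)^2+\tfrac12h(1-h)+\tfrac1{16}h^2=(1-\tfrac34h)^2\le1-h.\qquad■$$

### 6.2 Proof of Lemma 4.2

The tilted density is proportional to $\exp(-w^2/2+Rw-sw^-)$, where $w^-=\max(-w,0)$. It is 1-strongly log-concave, so its variance is at most one (Brascamp and Lieb, 1976). The function $w\alpha_s(w)$ is 1-Lipschitz and lies between $w$ and $w^+$. Together with the monotonicity of $\alpha_s(w)$ and Gaussian integration by parts, this gives (i).

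At $R=-s/2$, we have $\varphi(w-R)\alpha_s(w)=\varphi(|w|+s/2)$. Since $a$ and $j/a$ both increase in $R$, this gives (ii).

By (i), $r'(s)\ge0$. With moments taken under the tilted density at $R=r(s)$,
$$J'(s)=\bar\tau\{r'(s)\operatorname{Var}(w)-\operatorname{Cov}(w,w^-)\}>0.$$
By (ii), $r(s_0)=-s_0/2$ and $J(s_0)=0$. As $s\to\infty$, $\alpha_s(w)\to\mathbf 1_{w\ge0}$, which gives $r(s)\to\Phi^{-1}(\bar\tau)$ and $J(s)\to J_\infty$. The statements on $\sigma^*$ now follow from (2.2). ■

### 6.3 Proof of Lemma 4.3

Write $s^*=(\sigma^*)^3\sqrt d/4$. Then $p=J(s^*)\sigma^*/\sigma$ and $s_0/27\le s\le27s^*$.

(i) If $s^*\le2s_0$, then $\bar R\ge-s/2\ge-27s_0$. Otherwise $p\ge J(2s_0)/3$, and $p\le\mathbb E(\bar R+\zeta)^+$ again gives $\bar R\ge-C$. Since $\bar R\le p\le\bar R^++1$, we obtain $|\bar R-p|\le C$. Hence $\bar a\ge c$ and $|\bar z|\le C(1+p)$.

On any half-line $R\ge-C_1$, we have $a\ge\Phi(-C_1)$. The tilted density is then bounded, so $v$ is bounded below. In particular, $\partial_Rj\ge av\ge c$ at $\bar R$. Differentiating under the expectation shows that $s\,\partial_sa$ and $s\,\partial_sj$ are bounded for $s\ge s_0/27$. Implicit differentiation of $j(\bar R,s)=p$ and $\bar z=\bar R-2(j/a)(\bar R,s)$ gives the derivative bounds.

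(ii) Write $x=(x_1,x_2)$ and $(j/a)(R,s)-(j/a)(\bar R,s)=\theta x_2$, where $0<\theta\le1$. Subtracting from $f/a$ its value at the zero of $f$ gives
$$\begin{aligned}x\cdot f&=a\{-\tfrac12x_1^2+(1-\theta)x_1x_2-(\tfrac12+\theta)x_2^2\}+2px_2(1-a/\bar a)\\&\le-\tfrac12a\theta|x|^2-2p|x_2|\,|1-a/\bar a|.\end{aligned}$$
If $R\ge-C_1$, then $a\theta$ is bounded below and the first term suffices.

Choose $C_1$ large in terms of $C_0$. Then $R<-C_1$ and $|x|\le C_0(1+p)$ imply $p\ge1$, $|x_2|\ge p$ and $a\le a(-C_1,s_0/27)\le\bar a/2$. The second term is then at most $-p^2\le-|x|^2/(4C_0^2)$.

(iii) If $\sigma\le e^{-\delta}\sigma^*$, then
$$p-J(s)\ge e^\delta J(s^*)-J(e^{-3\delta}s^*).$$
The right side is positive and continuous for $s^*$ in the compactified interval $[s_0,\infty]$, so it is bounded below. By Lemma 4.2(i) and (ii), so is $\bar R-r(s)$. The function $r$ is bounded, and $a$ is continuous on $\mathbb R\times[s_0/27,\infty]$ and strictly increasing in $R$. Hence $\bar a-\bar\tau\ge c_\delta$. The other case follows in the same way from $J(s)-p\ge J(e^{3\delta}s^*)-e^{-\delta}J(s^*)$. ■

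### 6.4 Proof of Lemma 4.4

Let $\bar b=o(1/\log d)$ bound the $b_n$, and let $\mathsf M$ be the martingale part of $W$ stopped at $T$. For $\lambda=c'/\bar b$ with $c'$ small,
$$\mathbb E_ne^{\lambda\Delta\mathsf M_n}\le e^{C\lambda^2b_n^2}\le e^{\lambda cb_n/2},\qquad n<T.$$
By Markov's inequality and a union bound, with high probability
$$\mathsf M_n-\mathsf M_m\le\frac c2\sum_{m\le l<n}b_l+\frac\delta2\qquad\text{for all }m\le n\le T,$$
and all increments of $W$ before $T$ are at most $\delta/2$.

If $W_m>\delta$ for all $m<n$, apply the display from time zero. Otherwise, apply it from the time following the last $m<n$ with $W_m\le\delta$, which gives $W_n\le2\delta$. ■
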